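# Marginal Values in Lossless Stochastic Dispatch Are Stable with Two Storage Devices and Can Be Uncomputable with Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic network dispatch with one storage device has two properties on which slope-learning algorithms rely: the value functions break only at integers, and the dynamic programming operator does not magnify errors in their slopes. We determine how many devices these properties tolerate. For lossless networks with integer bounds and finite Markov information, feasible at every storage level, both hold with two devices. Both can fail with three batteries of capacity two on a single bus, when connections and level requirements are random. With $T$ periods and two outcomes per period, the denominator of an optimal decision and the magnification of a salvage price error can each be $2^{\Omega(2^T)}$. For networks of bounded size this is tight up to the constant in the exponent. Over a horizon of order $\log(1/\epsilon)$, a price error $\epsilon$ can move a marginal value by order $\sqrt\epsilon$ at almost every storage level. Finally, for every rational discount factor in $(0,1)$, there is a fixed stationary three-battery system that has no computable optimal policy, and whose one-sided marginal values no algorithm can approximate to within a certain fixed constant.

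---

Nascimento and Powell (2012), referred to below as N&P, study a sequence of dispatch problems joined by one storage device. Their algorithm learns the slopes of the value function, that is, the marginal values of stored energy. Their analysis uses two structural properties. The first is a common mesh $\rho$ for all breakpoints, which equals one for networks with integer data. The second, expressed by their conditions (13)–(15), is that the dynamic programming operator $H$ does not enlarge a uniform error in the slopes.

Real systems have several devices, and methods built on marginal values are routinely applied to them (Pereira and Pinto (1991), Salas and Powell (2018)). We therefore ask how many devices a network can carry before these properties fail, and how badly they then fail. The classical contraction property of Bellman's equation gives no answer, because it controls values and not slopes.

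The threshold lies between two devices and three. With two, the mesh is one and $H$ is nonexpansive on slopes. With three, the mesh can be doubly exponentially fine, and a doubly exponentially small price change can move a marginal value by $1/8$. In the stationary discounted problem, marginal values and optimal decisions can be uncomputable. The cause is that a decision must serve two possible futures at once. This lets a lossless network enforce a relation such as $y=-z/2$, and three devices are enough to compose such relations indefinitely.

Several ingredients have precedents. Integrality with two devices is not new in substance. Chen, Dawande and Janakiraman (2014) prove it for a two-product inventory system, and our function class is the planar case of $M^\natural$-concavity (Murota (2003)). Our bounds on slope errors use the cycle-exchange method of Granot and Veinott (1985) and its extension to general matrices (Cook et al. (1986)). Uncertainty is well known to destroy total unimodularity in general (see Kong, Schaefer and Ahmed (2013)), and Itai (1978) showed that equal-flow side constraints let networks express arbitrary linear programs. Our constructions need only three linking variables and a network of constant size.

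Work on the complexity of these problems includes #P-hardness for two-stage programs (Dyer and Stougie (2006), Buchheim (2026)) and an approximation scheme for scalar states (Halman and Nannicini (2019)). Undecidability is known for partially observed problems (Madani, Hanks and Condon (2003)) and for switched and nonlinear systems (Blondel and Tsitsiklis (2000)). We borrow the encoding of Post's correspondence problem by planar affine contractions from Dube (1993). We know of no earlier undecidability result for fully observed stochastic minimum-cost flow, and no earlier determination of the worst-case growth of its slope errors.

Section 1 defines the model, and section 2 gives the positive results. Section 3 introduces the three-battery construction, which section 4 uses to prove the main theorems. Section 5 summarizes. Supporting proofs are in the appendix.

## 1 The model

There are $d$ devices with positive integer capacities $B_i$. Their levels form a vector $R_t\in\mathcal R=\prod_i[0,B_i]$. The information process $W_t$ is an exogenous Markov chain on a finite set. Any dependence on time is included in $W_t$.

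Each information state $W$ specifies a directed network with a ground node, which represents the outside market. The level $R_{ti}$ is injected at an entry node of device $i$, and the post-decision level $R^x_{ti}$ is withdrawn at its exit node. The decision $x_t$ consists of the arc flows and $R_t^x\in\mathcal R$. It must conserve flow at every node other than ground, and each variable must lie between finite integer bounds that depend on $W_t$. Demand, wind and rainfall are arcs to or from ground with fixed flows. Decisions are continuous and there are no losses. We assume throughout that the feasible set $\mathcal X(R,W)$ is nonempty for all $R\in\mathcal R$ and all $W$.

The decision earns $c(W_t)x_t$. Then $W_{t+1}$ is revealed, and $R_{t+1}=R_t^x$. With discount factor $\gamma\in(0,1]$ and salvage prices $s\in\mathbb R^d$, the objective is

$$\max\ \mathbb E\Big[\sum_{t=0}^{T-1}\gamma^t c(W_t)x_t+\gamma^T s\cdot R_T\Big].$$

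The *stationary problem* has $T=\infty$, $\gamma<1$ and no salvage term. Given an initial state, a policy maps each finite information history to a decision. It is *computable* if an algorithm, given the history, approximates that decision to any requested accuracy.

For $d=1$ and finite $T$, this is the network case of the model in N&P. Table 1 compares the two sides of the threshold.

| | $d\le2$ | $d=3$, worst case |
|---|---|---|
| Denominator needed for optimal decisions from an integer state | $1$ | $2^{\Theta(2^T)}$ |
| Magnification of a salvage price error | at most $1$ | $2^{\Theta(2^T)}$ |
| One-sided slopes in the stationary problem | computable | not computable |
| An optimal policy in the stationary problem | computable | not computable |

*Table 1: The effect of a third device. The entries $2^{\Theta(2^T)}$ assume $\gamma=1$, networks of bounded size and two outcomes per period. The last two rows assume rational data.*

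## 2 The Optimal Value Functions

Define the dynamic programming operator by

$$(HV)(R,W)=\max_{x\in\mathcal X(R,W)}\Big\{c(W)x+\gamma\,\mathbb E\big[V(R^x,W_{t+1})\mid W_t=W\big]\Big\}.\tag{1}$$

N&P take the expectation and the maximum in the other order. Our proof treats the two steps separately, so the order is immaterial. The optimal value functions are $V_T^s(R,W)=s\cdot R$ and $V_t^s=HV_{t+1}^s$. In the stationary problem, the optimal value $V$ is the uniform limit of $H^n0$. All of these functions are concave in $R$.

Let $e_1,\dots,e_d$ be the unit vectors and let $e_0=0$. We measure slopes by

$$\|f\|=\sup\frac{|f(R+h(e_i-e_j),W)-f(R,W)|}{h},\tag{2}$$

where the supremum is over $W$, over $i,j\in\{0,\dots,d\}$, and over $R$ and $h>0$ with both points in $\mathcal R$. Thus $\|V-V'\|$ is the largest error in the marginal value of adding energy to a device or moving it between devices. For $d=1$ it is the maximum norm on slopes used by N&P. For prices we write $\|s\|=\max_{i,j}|s_i-s_j|$, with $s_0=0$.

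For $d=2$, the lines on which $R_1$, $R_2$ or $R_1+R_2$ is an integer cut $\mathcal R$ into triangles, which we call *cells*. For $d=1$ the cells are the unit intervals. Let $\mathcal M$ be the class of functions that, for each $W$, are concave and are affine on every cell.

**Theorem 1.** *Let $d\le2$ and $V,V'\in\mathcal M$. Then $HV\in\mathcal M$, problem (1) has an integer solution at every integer $R$, and*

$$\|HV-HV'\|\le\gamma\|V-V'\|.\tag{3}$$

*For a stationary problem with rational data, the optimal value function belongs to $\mathcal M$. It can be computed exactly, as can an optimal decision at any rational state, in time polynomial in the input size and the capacities.*

The next proposition shows that extra devices do no harm without uncertainty. It also limits the harm they can do with uncertainty.

**Proposition 1.** *Let $d$ be arbitrary and $T$ finite.*

*(a) If the information process is deterministic, then every integer initial state has an integer optimal policy, and $\|V_0^s-V_0^{s'}\|\le\gamma^T\|s-s'\|$.*

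*(b) Suppose each information state has at most two successors and each decision has at most $m$ coordinates. Let $\Delta=2^{m2^T}$. Then every integer initial state has an optimal policy whose decisions have a common denominator of at most $\Delta$, and $\|V_0^s-V_0^{s'}\|\le d\Delta\|s-s'\|$.*

## 3 The Three-Battery Construction

Three batteries of capacity two are each joined to one bus by a cost-free, two-way line. An import arc and an export arc join the bus to ground, each with unit cost $0$ or $1$. The information state says which lines and arcs are in service, and it may prescribe closing levels. Lines and arcs in service have capacity three.

We work with costs, which are negated contributions, and with the deviations $z_i=R_i-1\in[-1,1]$. Each period is one of the following operations. Batteries not mentioned are disconnected and keep their levels.

- **Wait.** Nothing is connected.
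- **Free $i$.** Battery $i$ trades with ground at no cost, so the controller chooses $z_i$.
- **Set $i$ to $a$**, for $a\in\{-1,0,1\}$. This is the same, except that the closing deviation must be $a$.
- **Pool $i,j$.** The two batteries are connected and ground is not. The controller redistributes $z_i+z_j$ between them.
- **Settle $i,j$.** Both batteries must close at deviation zero, and the imbalance is traded with ground. The cost is $|z_i+z_j|$. In the one-sided version only imports are charged, and the cost is $(-z_i-z_j)^+$.
- **Stop.** All deviations are set to zero at no cost. This information state is absorbing.

A *three-battery system* is an instance made of these operations in which each information state has at most two successors. Every operation is feasible at every storage level. The randomness can also be moved out of the constraints and into the costs.

**Proposition 2.** *There is an absolute constant $M$ with the following property. In a three-battery system with all $|s_i|\le1$, keep every line and arc in service and prescribe no levels. Instead, charge $M$ per unit of flow on lines and arcs that were out of service, and $M$ per unit of departure from a prescribed level. Then the value functions and optimal decisions are unchanged.*

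We build systems from *routines*. A routine is a finite list of operations with random jumps between them, written in terms of a first battery, a second battery and a spare. The information state records the current instruction and the assignment of batteries to these roles. A jump may change the assignment, which moves no energy.

A routine *realizes* $G(y,z)$ if its optimal expected discounted cost is $G(y,z)$ whenever the first and second batteries start with deviations $y$ and $z$, whatever the spare holds. On a finite horizon we always leave time for a routine to execute Stop, so that its salvage value is a constant and can be ignored.

Stop realizes $0$. If $G$ and $G'$ are realized, then a Wait followed by a fair coin realizes their *mixture* $\gamma(G+G')/2$.

We call the following four maps of $[-1,1]$ into itself *moves*:

$$\nu(z)=-z,\qquad \phi_a(z)=-\frac{z+a}{2},\quad a\in\{-1,0,1\}.$$

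**Lemma 1.** *For each move $\phi$, the function $\gamma^2|y-\phi(z)|$ is realized by three periods followed by Stop. So is $\gamma^2(-y-z)^+$.*

**Proof:** For $\nu$ and for the one-sided function, wait twice and then settle the first and second batteries.

For $\phi_a$, set the spare to $a$, and then pool it with the second battery. The controller chooses deviations $u,u'$ with $u+u'=z+a$. A fair coin then decides which of these two batteries is settled with the first. The expected cost is

$$\tfrac12\gamma^2\big(|y+u|+|y+u'|\big)\ \ge\ \gamma^2\Big|y+\frac{z+a}{2}\Big|.$$

The feasible choice $u=u'$ gives equality. ∎

This routine needs all three batteries, so it leaves no room to store another number. We get around this by running it only in a side branch of the information process. The possibility of entering that branch enforces the relation in the other branch too.

**Lemma 2 (substitution).** *Let $\phi$ map $[-1,1]$ into itself. Suppose that $\lambda|y-\phi(z)|$ and $G(y,z)$ are realized, and that $G$ is $L$-Lipschitz in $z$. If $p\in(0,1)$ and $(1-p)L\le p\lambda$, then one additional period realizes*

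$$\gamma(1-p)\,G(y,\phi(z)).$$

*If the inequality is strict, every optimal decision in that period gives the spare the deviation $\phi(z)$.*

**Proof:** Free the spare, and let $u$ be the chosen deviation. With probability $p$, run the first routine on $(u,z)$. Otherwise run the second on $(y,u)$. The cost is

$$\gamma\min_{u\in[-1,1]}\big\{p\lambda|u-\phi(z)|+(1-p)G(y,u)\big\}.$$

Moving $u$ a distance $h$ from $\phi(z)$ adds $p\lambda h$ to the first term and saves at most $(1-p)Lh$ in the second. ∎

By exchanging roles, we can substitute in the first argument in the same way.

## 4 Sensitivity Analysis

We first state the three main results. In the first two, the initial information state is fixed and omitted from the notation.

**Theorem 2.** *Let $\gamma=1$, $T\ge6$ and $\rho=2^{-2^{T-5}}$. There are two three-battery systems with horizon $T$ such that:*

*(a) In the first, with $s=0$ and $R_0=(1,2,1)$, every optimal policy has $R^x_{01}=1+\rho$.*

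*(b) In the second, $\partial V_0^s/\partial R_1$ at $(1,1,1)$ equals $0$ for $s=0$ and equals $1/8$ for $s=(0,\rho/4,0)$.*

*Both have a bounded number of information states per period, and their transition probabilities have at most $T$ binary digits.*

Theorem 2 matches Proposition 1(b) up to the constant in the exponent. Its slope error occurs on a thin set of storage levels. The next theorem gives an error almost everywhere.

**Theorem 3.** *Let $\gamma=1$, $n\ge1$, $\epsilon=4^{-n}$ and $s=(0,\epsilon,0)$. There is a three-battery system with horizon $2n+7$ in which*

$$\Big|\frac{\partial V_0^s}{\partial R_1}(R)-\frac{\partial V_0^0}{\partial R_1}(R)\Big|\ge\frac{\sqrt\epsilon}{16}$$

*whenever $R_1$ is not a multiple of $2^{-n}$. Both derivatives are bounded by one in absolute value.*

The exponent $1/2$ is the worst possible when slopes are bounded. Suppose both derivatives are bounded by $L$, and let $f=V_0^s-V_0^0$ along a line parallel to the first axis. Concavity bounds the total variation of $f'$ by $4L$. Integration by parts then gives $\int (f')^2\le8L\sup|f|$, and $\sup|f|\le B_2\epsilon$.

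**Theorem 4.** *For every rational $\gamma\in(0,1)$ there is a stationary three-battery system, whose random transitions are all fair coin tosses, with the following properties.*

*(a) There are a constant $\mu>0$, an information state $W^\circ$ and a computable sequence of dyadic rational vectors $R^n$ such that the right derivative of $V$ in $R_1$ at $(R^n,W^\circ)$ is always $0$ or $\mu$. No algorithm decides, given $n$, which value it takes.*

*(b) There is an information state $W_0$ such that no computable policy is optimal from $((1,1,1),W_0)$.*

In particular, no algorithm returns these marginal values to within $\mu/3$ for every $n$.

### 4.1 Outline of the Proofs

For Theorem 2, we substitute a linear relation into itself, which squares its coefficient in one period. For Theorem 3, we build a value function with many small kinks and shift all of them with one small price.

For Theorem 4, two batteries record the two words of a correspondence problem. A solution of that problem produces a kink of positive but unknown size, which we turn into a price of unknown size. The sign of that price determines an optimal decision. A further loop magnifies any positive price to the fixed marginal value $\mu$.

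### 4.2 Technical Elements

The finite-horizon proofs use

$$p_j=2^{-j-1},\qquad \lambda_n=\prod_{j=0}^{n-1}(1-p_j).$$

We have $\lambda_0=1$ and $\lambda_n\ge\frac12\big(1-\sum_{j\ge1}p_j\big)=\frac14$.

For the stationary proof, call a function *tame* if it is $\gamma^2$-Lipschitz in each argument. By Lemmas 1 and 2 with $p=1/2$, any move can be substituted into either argument of a realized tame function. This multiplies the function by $\gamma/2$. Substitutions and mixtures of tame functions are again tame, with Lipschitz constant at most $\gamma^3<\gamma^2$.

Some routines jump back to their first instruction. To analyze one, replace the $n$th return by Stop. Since costs are bounded and $\gamma<1$, the truncated cost functions converge uniformly to the true one. A loop built from tame functions by mixtures and substitutions is therefore tame, and Lemma 2 applies at each of its substitutions.

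We use the following standard form of the undecidability of Post's problem.

**Fact.** *There are two finite lists $\mathcal P_0,\mathcal P_1$ of pairs of binary words, and a computable sequence of binary words $w(n)$, with the following property. Let $L_k$ be the set of $n$ for which some sequence of pairs $(\alpha_1,\beta_1),\dots,(\alpha_l,\beta_l)$ from $\mathcal P_k$, with repetition allowed, satisfies*

$$\alpha_1\cdots\alpha_l=w(n)\,\beta_1\cdots\beta_l.\tag{4}$$

*Then $L_0$ and $L_1$ are disjoint, and no decidable set contains $L_1$ and avoids $L_0$.*

To obtain this, take a Turing machine whose accepted and rejected inputs are recursively inseparable (Rogers (1967)). Apply the reduction to the modified correspondence problem (Sipser (2013), section 5.2) once for each halting state. Only the initial pair depends on the input. Cancelling its common prefix, and coding letters by binary words of equal length, gives (4).

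**Lemma 3.** *Let $\gamma<1$. There are a tame function $U$, realized with fair coins, and a computable sequence of dyadic rationals $z^n\in[-1,1]$ such that*

$$U(y,z^n)=A_n-\theta_n y\qquad\text{for all }y\in[-1,1].\tag{5}$$

*Here $\theta_n>0$ for $n\in L_1$, $\theta_n<0$ for $n\in L_0$, and $\theta_n=0$ otherwise.*

### 4.3 Instability over a Finite Horizon

**Proof of Theorem 2:** Let $a_0=-1/2$ and $a_{n+1}=a_n^2$, so that $|a_n|=2^{-2^n}\le p_n$. We claim that

$$G_n(y,z)=\lambda_n|y-a_nz|$$

is realized by $n+3$ periods followed by Stop. Lemma 1 with $\phi_0$ gives the case $n=0$.

For the inductive step, apply Lemma 2 with $G_n$ as both routines, $\phi(z)=a_nz$ and $p=p_n$. The hypothesis holds because $L=\lambda_n|a_n|\le p_n\lambda_n$. The result is $(1-p_n)\lambda_n|y-a_n^2z|=G_{n+1}(y,z)$. The two branches run the same routine and differ only in the assignment of roles. Hence the number of information states per period stays bounded.

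Take $n=T-5$, so that $a_n=\rho$. This leaves one period before the routine and one for Stop. Batteries 1 and 2 start in the first and second roles.

For (a), free battery 1 in period $0$ and then run $G_n$. Since $z=1$, the cost is $\lambda_n|y-\rho|$, whose only minimizer is $y=\rho$.

For (b), free battery 2 in period $0$. A fair coin then chooses between running $G_n$ and waiting until time $T$. With $s=(0,\epsilon,0)$, the optimal cost is, up to a constant,

$$\tfrac12\min_{z\in[-1,1]}\big\{\lambda_n|y-\rho z|-\epsilon z\big\}.$$

If $|y|<\rho$ and $0\le\epsilon\le\lambda_n\rho$, the minimum is attained at $z=y/\rho$, and the cost is $-\epsilon y/(2\rho)$. The marginal value at $y=0$ is therefore $\epsilon/(2\rho)$. Since $\lambda_n\ge1/4$, we may take $\epsilon=0$ and $\epsilon=\rho/4$. ∎

**Proof of Theorem 3:** Let $K_0(y,z)=|y+z|$, which one Settle realizes, and define

$$K_{j+1}(y,z)=\frac{1-p_j}{2}\big[K_j(y,\phi_1(z))+K_j(y,\phi_{-1}(z))\big].$$

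The function $K_j$ is $\lambda_j2^{-j}$-Lipschitz in $z$, and $(1-p_j)\lambda_j2^{-j}=\lambda_{j+1}2^{-j}\le p_j$. So each step is realized in two more periods, by a mixture of two substitutions.

Put $h=2^{-n}$ and $Q(v)=\mathbb E|v+\xi|$, where $\xi$ is uniform on the $2^n$ odd multiples of $h$ in $(-1,1)$. Expanding the recursion gives

$$K_n(y,z)=\lambda_nQ\big(y+(-1)^nhz\big).$$

The derivative $Q'$ is a step function that jumps by $2h$ at each of those odd multiples.

Substituting $\nu$ with $p=1/2$ realizes $K_n(y,-z)/2$, and mixing $K_n$ with Stop realizes $K_n(y,z)/2$. The mixture of these two is

$$\Phi(y,z)=\frac{\lambda_n}{4}\big[Q(y+hz)+Q(y-hz)\big].$$

Now free battery 2 in period $0$, and let a fair coin choose between running $\Phi$ and waiting until time $T$. The longest branch of this system has $3+2n+3$ periods before Stop, so $T=2n+7$ suffices. Up to a constant, the optimal cost is $\frac12\min_z\{\Phi(y,z)-s_2z\}$.

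Since $\Phi$ is even and convex in $z$, the choice $z=0$ is optimal when $s_2=0$. For $0<z<1$, the interval $[y-hz,y+hz]$ contains at most one kink of $Q$. The slope of $\Phi$ in $z$ is thus at most $\lambda_nh^2/2<\epsilon$, and $z=1$ is optimal when $s_2=\epsilon$.

The derivatives in $y$ of the two optimal costs are bounded by $1/4$, and they differ by

$$\frac{\lambda_n}{8}\big[Q'(y+h)-2Q'(y)+Q'(y-h)\big].$$

If $y\in(-1,1)$ is not a multiple of $h$, exactly one kink lies in $(y-h,y+h)$, and the bracket equals $\pm2h$. The difference then has absolute value $\lambda_nh/4\ge\sqrt\epsilon/16$. ∎

### 4.4 Uncomputability of the Slopes and Decisions

**Proof of Theorem 4:** The system is the union of the two routines below and those they call.

*Part (a).* Put $b=\gamma^2/4$, and choose $k$ so that $\eta=4^{-k}\le b$. The map $z\mapsto-\eta z$ is the composition of $\nu$ with $2k$ copies of $\phi_0$. Substituting it into the one-sided function of Lemma 1 realizes $\mu'(\eta z-y)^+$ for a constant $\mu'>0$. Put $\mu=\gamma\mu'/2$.

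Consider the following routine, whose cost we call $G$. It frees the spare, whose chosen deviation is $u$, and then tosses a coin. On heads it runs the one-sided routine on $(y,u)$. On tails it runs the mixture of itself and $U$ on $(u,z)$. Bellman's equation reads

$$G(y,z)=\min_{u\in[-1,1]}\big\{\mu(\eta u-y)^++bG(u,z)+bU(u,z)\big\}.\tag{6}$$

Let $W^\circ$ be its first instruction, with batteries 1 and 2 in the first and second roles, and let $R^n=(1,1+z^n,1)$. Fix $z=z^n$ and drop it from the notation.

The function $G$ is convex, and (6) shows that it is nonincreasing and $\mu$-Lipschitz. The marginal value in question is therefore $v=-G'(0+)\in[0,\mu]$.

Suppose $\theta_n\le0$. We show that $G$ is constant on $[0,1]$ by iterating (6) from the zero function. Assume the current iterate is constant there, and let $y\ge0$. By (5), no $u>0$ is better than $u=0$. For $u\le0$, the first term of (6) vanishes. So the next iterate is also constant on $[0,1]$. In the limit we get $v=0$.

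Suppose $\theta_n>0$. Then $\Psi=bG+bU$ is strictly decreasing, with $\Psi'(0+)=-b(v+\theta_n)$. Let $u_0$ attain the minimum in (6) at $y=0$. Since the first term vanishes for $u\le0$, we have $u_0\ge0$. If $u_0=0$, then choosing $u=y/\eta$ for small $y>0$ gives

$$G(y)-G(0)\le\Psi(y/\eta)-\Psi(0).$$

Dividing by $y$ and letting $y$ decrease to zero gives $v\ge(b/\eta)(v+\theta_n)>v$, a contradiction. Hence $u_0>0$. Keeping $u=u_0$ gives $G(y)\le G(0)-\mu y$ for $0<y<\eta u_0$, so $v=\mu$.

Thus $v=\mu$ if $n\in L_1$, and $v=0$ otherwise. By the Fact, $L_1$ is undecidable.

*Part (b).* Let $D$ be the routine that frees the first battery and then runs $U$. Its cost, $\gamma\min_yU(y,z)$, is tame.

Let $W_0$ be the first instruction of a loop that uses mixtures to choose among five options, each with positive probability. One option jumps to $D$. Each of the other four substitutes a move into the second argument and returns to the start of the loop.

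At each substitution in this loop, the continuation cost is itself the result of a mixture. Its Lipschitz constant is therefore strictly below $\gamma^2$. An optimal policy must attain the maximum in (1) after every history of positive probability. By the strict case of Lemma 2, it carries out each selected move exactly.

The proof of Lemma 3 obtains $z^n$ from $0$ by a sequence of moves that is computable from $n$. We can thus compute a history of positive probability along which every optimal policy, started at $(1,1,1)$, enters $D$ with $z=z^n$. By (5), the policy then chooses $y=1$ if $n\in L_1$ and $y=-1$ if $n\in L_0$.

If the policy were computable, we could compute a rational number within $1/2$ of this choice. The set of $n$ for which that number is positive would be decidable, contain $L_1$ and avoid $L_0$. This contradicts the Fact. ∎

## 5 Summary

In lossless networks with integer bounds, the integer mesh and the nonexpansive slope operator used by N&P extend to two storage devices and no further. With three devices and two outcomes per period, the worst-case denominators and slope magnification are $2^{\Theta(2^T)}$ for networks of bounded size. In the stationary problem, one-sided marginal values and optimal policies can be uncomputable.

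These are worst-case statements about slopes and exactly optimal decisions. Optimal values can still be approximated by truncating the horizon. The results also do not rule out asymptotic convergence of a learning algorithm. They do rule out a general stopping rule that certifies its one-sided slopes to a prescribed accuracy.

Our examples use Markov information and battery-specific connections or charges. We do not know whether the stationary problem can be uncomputable with independent, identically distributed information. We also do not know this for three batteries that have constant power ratings and always face one common price.

## Appendix

### Notation

For $Y\in\mathbb R^d$, write $Y_0=-\sum_{i\ge1}Y_i$. In these extended coordinates, $e_k-e_l$ has entry $1$ at $k$ and $-1$ at $l$, even when $k$ or $l$ is zero. A sum of vectors is *conformal* if every nonzero entry of every summand has the sign of the corresponding entry of the sum.

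### Proof of Theorem 1

Fix $W$. Let $E$ and $E'$ be the discounted expectations of $V$ and $V'$ in (1). They are concave and affine on cells, and $\|E-E'\|\le\gamma\|V-V'\|$. Put $F=HV$ and $F'=HV'$. Both are concave.

Add two nodes to the network. The *past* node has arcs to the entry nodes and to ground, carrying the extended coordinates of $R$. The *future* node has arcs from the exit nodes and from ground, carrying the extended coordinates of $Y=R^x$. Negative flows are allowed. A state together with a feasible decision is now a circulation.

*Integrality.* Let $x$ be an optimal circulation at $R$. By total unimodularity, $x=\sum_k\omega_kx^k$ is a convex combination of integer circulations lying between $\lfloor x\rfloor$ and $\lceil x\rceil$. Each is feasible for its own state $R^k$.

All extended coordinates are rounded. So the $R^k$ are vertices of a cell containing $R$, and the $Y^k$ are vertices of a cell containing $Y$. Since $E$ is affine on the latter cell and $F$ is concave,

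$$F(R)=\sum_k\omega_k\big(cx^k+E(Y^k)\big)\le\sum_k\omega_kF(R^k)\le F(R).$$

Cells are simplices, so barycentric coordinates are unique and $F$ is affine on each cell. If $R$ is an integer vector, then every $R^k$ equals $R$, and every $x^k$ of positive weight is optimal.

*An exchange inequality.* Let $Y,Y'\in\mathcal R$ be integer vectors, and put $N=Y-Y'$. Let $\delta=e_k-e_l$, where $N_k>0>N_l$ in extended coordinates. We claim that

$$E(Y)-E(Y-\delta)\le E(Y'+\delta)-E(Y').\tag{7}$$

For $d=1$ this is concavity. For $d=2$, let $q$ be the third index. Then

$$N=\begin{cases}N_k\,\delta+N_q(e_q-e_l),&N_q\ge0,\\ |N_l|\,\delta+|N_q|(e_k-e_q),&N_q<0.\end{cases}$$

In both cases $N=a\delta+a'\delta'$ is a conformal sum with integers $a\ge1$ and $a'\ge0$, and $\delta-\delta'$ is an edge vector of the cells. By conformality, the parallelogram spanned at $Y'$ by $a\delta$ and $a'\delta'$ lies in $\mathcal R$.

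On the lattice points $Z$ of this parallelogram, the increment $E(Z+\delta)-E(Z)$ is nonincreasing along $\delta$, by concavity. It is also nonincreasing along $\delta'$, because

$$E(Z)+E(Z+\delta+\delta')\le2E\big(Z+\tfrac12(\delta+\delta')\big)=E(Z+\delta)+E(Z+\delta').$$

The equality holds because $Z+\delta$ and $Z+\delta'$ are the ends of an edge. Walking from $Y'$ to $Y-\delta$ proves (7).

*The bound on slopes.* Let $R$ and $R+e$ be integer points of $\mathcal R$, where $e=e_i-e_j\neq0$. Let $x$ be an integer optimal circulation for $F(R+e)$, and $x'$ one for $F'(R)$. Call their post-decision levels $Y$ and $Y'$.

Write $x-x'$ as a conformal sum of unit flows around simple cycles. Exactly one of them, $g$, passes through the past node. The circulations $x-g$ and $x'+g$ lie coordinatewise between $x$ and $x'$. They are therefore feasible at $R$ and $R+e$, respectively.

The cycle $g$ visits the future node at most once. Its effect $\delta$ on the post-decision levels is thus either zero or a vector to which (7) applies. The linear contributions cancel, and we get

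$$\begin{aligned}
[F(R+e)-F(R)]-[F'(R+e)-F'(R)]
&\le[E(Y)-E(Y-\delta)]-[E'(Y'+\delta)-E'(Y')]\\
&\le(E-E')(Y'+\delta)-(E-E')(Y')\\
&\le\|E-E'\|.
\end{aligned}$$

Exchanging the primed and unprimed functions gives the opposite bound. The function $F-F'$ is affine on cells, and every cell has an edge parallel to each direction $e_i-e_j$. So (3) follows.

*The stationary problem.* The class $\mathcal M$ is closed under uniform limits, so it contains $V$. By integrality, the values of $V$ at integer states solve a finite discounted Markov decision problem. Its actions are the feasible integer post-decision levels, and its rewards are found by minimum-cost flow computations. Linear programming solves it in the stated time. Interpolation gives $V$, and one more linear program solves (1) at any rational state. ∎

### Proof of Proposition 1

Fix $W_0$, $R$ and $e=e_i-e_j$. Write the problem as one linear program on the scenario tree, with initial state $R+he$, and treat $h$ as an additional column.

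Let $X$ be optimal for some $h>0$ and prices $s$. Let $X'$ be optimal for $h=0$ and prices $s'$. Their difference lies in the kernel of the conservation matrix. It is therefore a conformal sum of kernel vectors of minimal support, called elementary vectors (Rockafellar (1969)).

Let $g$ be the sum of those summands whose entry in the additional column is nonzero. Then $X-g$ is feasible at $R$, and $X'+g$ is feasible at $R+he$. Writing $g_T$ for the entries of $g$ at the final storage levels, we obtain

$$[V_0^s(R+he)-V_0^s(R)]-[V_0^{s'}(R+he)-V_0^{s'}(R)]\le\gamma^T\,\mathbb E\big[(s-s')\cdot g_T\big].\tag{8}$$

In case (a), the matrix is the incidence matrix of one network, in which the final levels are arcs into ground. This gives integrality. The elementary vectors are simple cycles, and each visits ground at most once. Thus $g_T$ is a nonnegative combination of vectors $e_k-e_l$ with total weight at most $h$. The right side of (8) is then at most $\gamma^Th\|s-s'\|$.

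In case (b), there are at most $m2^T$ columns. Each has at most three nonzero entries, all equal to $\pm1$. By Hadamard's inequality, every subdeterminant has absolute value at most $\Delta$. Cramer's rule then bounds the common denominator of an optimal vertex by $\Delta$. It also bounds by $\Delta$ the ratio of any two nonzero entries of an elementary vector. Every entry of $g$ is therefore at most $\Delta h$ in absolute value, and the right side of (8) is at most $d\Delta h\|s-s'\|$.

Exchanging $s$ and $s'$ completes both parts. ∎

### Proof of Proposition 2

All value functions of a three-battery system are 1-Lipschitz in the $\ell_1$ norm. This holds for the salvage value, and it is preserved by discounted expectation and by each operation:

- Wait changes nothing.
- Free, Set and Stop remove the dependence on some coordinates.
- Under Pool, a change in $z_i+z_j$ can be absorbed by changing the two closing levels by the same total amount.
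- Settle replaces the dependence on two coordinates by a 1-Lipschitz function of their sum.

The stationary case follows by taking limits.

There are finitely many operations. By the error bound of Hoffman (1952), there is an absolute constant $C$ such that a decision violating the removed constraints by a total amount $h$ is within $\ell_1$ distance $Ch$ of a feasible decision. Passing to that decision loses at most $Ch$ in the original contribution and at most $Ch$ in future value. If $M>2C$, every violation is strictly suboptimal. The original value functions therefore solve the modified Bellman equations, with the same maximizers. ∎

### Proof of Lemma 3

Take the binary alphabet to be $\{-1,1\}$. For a letter $a$, define

$$\sigma_a(y)=\phi_{-a}(\phi_a(y))=\frac{y+3a}{4}.$$

For a word $\alpha=a_1\cdots a_l$, put $\sigma_\alpha=\sigma_{a_l}\circ\cdots\circ\sigma_{a_1}$. The empty word gives the identity. Let $z^n=\sigma_{w(n)}(0)$.

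The two letter maps are injective, with images $[-1,-\frac12]$ and $[\frac12,1]$. These images are disjoint from each other and from $I=(-\frac12,\frac12)$. Removing last letters one at a time shows that, for $y\in I$,

$$\sigma_\alpha(y)=\sigma_\beta(0)\iff\alpha=\beta\ \text{ and }\ y=0.\tag{9}$$

Fix $k\in\{0,1\}$. Substituting $\nu$ into $\gamma^2|y+z|$ realizes a tame positive multiple of $|y-z|$. Build a loop that uses mixtures to choose either this routine or a pair $(\alpha,\beta)\in\mathcal P_k$, each with positive probability. When a pair is chosen, the loop substitutes $\sigma_\alpha$ into the first argument and $\sigma_\beta$ into the second, and then returns to its start.

By section 4.2, its cost $P_k$ is tame and satisfies

$$P_k(y,z)=q_0|y-z|+\sum_{(\alpha,\beta)\in\mathcal P_k}q_{\alpha\beta}\,P_k\big(\sigma_\alpha(y),\sigma_\beta(z)\big).$$

All the weights are positive, and $\sum q_{\alpha\beta}<1$. Iterating gives

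$$P_k(y,z^n)=\sum_\pi q_\pi\big|\sigma_{\alpha(\pi)}(y)-\sigma_{w(n)\beta(\pi)}(0)\big|.$$

Here $\pi$ runs over all finite sequences of pairs, $\alpha(\pi)$ and $\beta(\pi)$ are the two concatenations, and the $q_\pi$ are positive and summable.

If $\pi$ solves (4), its term equals $q_\pi4^{-|\alpha(\pi)|}|y|$. Otherwise, by (9), the expression inside the absolute value does not vanish on $I$, so the term is affine there. Hence, for $|y|\le\frac12$,

$$P_k(y,z^n)=A_{kn}+A'_{kn}\,y+\kappa_{kn}|y|,$$

where $\kappa_{kn}\ge0$, and $\kappa_{kn}>0$ exactly when $n\in L_k$.

Substituting $\nu$ realizes $(\gamma/2)P_k(-y,z)$, and mixing $P_k$ with Stop realizes $(\gamma/2)P_k(y,z)$. In their mixture $S_k$ the linear term cancels:

$$S_k(y,z^n)=\frac{\gamma^2}{2}\big(A_{kn}+\kappa_{kn}|y|\big),\qquad|y|\le\tfrac12.$$

Finally, substitute $\phi_0(\phi_{-1}(y))=(y-1)/4$ into the first argument of $S_1$, and $\phi_0(\phi_1(y))=(y+1)/4$ into that of $S_0$. Let $U$ be the mixture of the two results. It is tame, and for $y\in[-1,1]$,

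$$U(y,z^n)=\frac{\gamma^5}{16}\Big[A_{1n}+A_{0n}+\kappa_{1n}\frac{1-y}{4}+\kappa_{0n}\frac{1+y}{4}\Big].$$

This is (5) with $\theta_n=\gamma^5(\kappa_{1n}-\kappa_{0n})/64$. Since $L_0$ and $L_1$ are disjoint, $\theta_n$ has the stated sign. ∎
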